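# Squared Error Leveraging with Weak Classifiers: Exact Worst-Case Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duffy and Helmbold's regression algorithm SquareLev.C calls a classifier on the signs of the residuals, weighted by their magnitudes. We determine what it achieves when this classifier is an ordinary weak learner, with weighted error at most $\delta<1/2$. Let $q>2$ solve $(2^q-2)/(q-1)=1+1/(2\delta)$. After $T\le m$ iterations on $m$ examples, the worst-case mean squared error is $\Theta(T^{2/q-1})$, while the worst-case maximum residual *grows* as $\Theta(T^{1/q})$. With the best possible step sizes, the error exponent is given by the same equation with right side $1/\delta$. Both exponents vanish linearly with the edge, so reaching a fixed accuracy can take a number of iterations exponential in the inverse edge. We also find the optimal rate for every potential $\sum_i|r_i|^p$ with $p\ge2$, and the cost of using these potentials for uniform approximation.

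**Keywords:** boosting, regression, weak learning, gradient descent, greedy approximation, lower bounds

## 1. Introduction

We study the problem of fitting a sample $(x_1,y_1),\dots,(x_m,y_m)$, with distinct instances and labels in $[-1,1]$, by a linear combination of classifiers. The master function starts at $F_0=0$ and has residuals $r_{t,i}=y_i-F_t(x_i)$. At iteration $t=0,1,\dots$ a base learner receives the labels $\operatorname{sign}(r_{t,i})$ and a distribution $D_t$ on the sample. It returns a $\pm1$-valued function $f_t$, and the master sets $F_{t+1}=F_t+\alpha_tf_t$ for some $\alpha_t\ge0$.

Duffy and Helmbold (2002) give two algorithms of this kind, and analyze them under different assumptions. ExpLev descends a two-sided exponential potential and needs only AdaBoost's notion of edge:

$$f_t\text{ has error at most }\delta=(1-\epsilon)/2\text{ under }D_t.\tag{1}$$

Its staged version, ExpIterLev, makes all residuals at most $\eta\le1/2$ in $O(\epsilon^{-2}\ln m\,\ln(1/\eta))$ iterations. SquareLev.C descends the squared error. It is shown to reduce that error by a constant factor per iteration when the *cosine* between $\mathbf f_t$ and $\mathbf r_t$ is bounded away from zero.

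A weak classification algorithm promises (1), and the cosine can be smaller than $\epsilon$ by a factor of $\sqrt m$. We therefore ask: **how well does SquareLev.C perform with the base learner that suffices for ExpLev?**

We answer this with matching upper and lower bounds. For example, if each classifier has error at most $1/4$, then for $T\le m$ the worst-case mean squared error is $\Theta(T^{-1/3})$. The largest residual, initially at most 1, can climb to order $m^{1/3}$ and no higher. We then optimize over all step size rules, and find that no rule avoids slow convergence or large intermediate residuals. All of our results concern the error on the sample.

We use the following notation. Angle brackets denote averages over the sample, and

$$M_k(t)=\langle|r_t|^k\rangle,\qquad H(t)=\max_i|r_{t,i}|,\qquad s_t=1+\sum_{u<t}\alpha_u .$$

Thus $M_2$ is the mean squared error. If $f_t$ errs on example $i$ then $|r_{t+1,i}|=|r_{t,i}|+\alpha_t$, and otherwise $|r_{t+1,i}|=\bigl||r_{t,i}|-\alpha_t\bigr|$. In particular $H(t)\le s_t$. We set $\operatorname{sign}(0)=1$, and if all residuals vanish we take all later steps to be zero. Throughout, $0<\delta<1/2$, and the base functions are arbitrary subject to (1).

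Section 2 reviews earlier work, and Section 3 describes the algorithms and their bounds. Formal statements and proofs follow in Section 4, with one construction deferred to the Appendix.

## 2. Relation to other work

### 2.1. Classification

Under (1), AdaBoost reduces the classification error exponentially fast (Freund & Schapire, 1997). Duffy and Helmbold (2000) ask which other potentials give boosting algorithms for classification, and our question is a regression counterpart of theirs.

We view the examples as particles moved by an adversary, and analyze them with a potential that changes over time. This viewpoint comes from boost-by-majority (Freund, 1995) and drifting games (Schapire, 2001). In those games the master designs the weights. Here the weights are dictated by the loss, and the changing potential is used only in the analysis.

### 2.2. Regression

SquareLev.C is a form of least squares gradient boosting (Friedman, 2001). Grubb and Bagnell (2011) prove linear convergence of gradient boosting for smooth, strongly convex losses under a cosine condition. They also show that, on a fixed sample, a positive cosine edge is equivalent to a positive classification edge. For SquareLev.C this conversion gives a contraction factor of $1-\epsilon^2/m$, which says little until $T$ exceeds $m$.

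The closest results come from greedy approximation. SquareLev.C under (1) is the Weak Greedy Algorithm (Temlyakov, 2000), with weakness parameter $\epsilon$, for the dictionary of all sign vectors. If its steps are shrunk by a factor $\nu$, the general bound of Temlyakov (2007) gives squared error $O(T^{-\beta})$ with

$$\beta=\frac{(2-\nu)\epsilon}{2+(2-\nu)\epsilon}.\tag{2}$$

See Spivak and Temlyakov (2026) for recent refinements. That argument goes back to DeVore and Temlyakov (1996) and bounds the product of the error and a power of $s_t$. We borrow this idea.

Livshitz and Temlyakov (2003) construct dictionaries for which the exponent of the Weak Greedy Algorithm is $O(\epsilon)$. For exact greedy selection, the worst exponent over all dictionaries is about $0.365$ for the squared error (Sil'nichenko, 2004; Klusowski & Siegel, 2023). These lower bounds use specially built dictionaries in Hilbert space and greedy step sizes. They do not determine the rate under (1), where the exponent turns out to take every value between 0 and 1.

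Faster rates are available to masters that do more than add a new term. A master may rescale the current function (Jones, 1992; Barron, 1993), refit the old coefficients (Temlyakov, 2000), or clip its predictions each iteration (as in Feldman, 2010). Our lower bounds show that tuning the step sizes cannot replace these devices.

## 3. Methodology and algorithms

For $p\ge2$, let PowerLev($p$) be any master that uses the weights $D_t(i)\propto|r_{t,i}|^{p-1}$, the gradient weights of the potential $M_p$. It may choose $\alpha_t\ge0$ by any rule after seeing $f_t$. Writing $w_t$ for $1/m$ times the sum of $|r_{t,i}|^{p-1}$ over the misclassified examples, condition (1) becomes $w_t\le\delta M_{p-1}(t)$.

All of our exponents come from the function

$$\Lambda_p(q)=(p-1)\int_0^1z^{p-2}\Bigl(\frac2{1+z}\Bigr)^qdz=2(p-1)\int_0^1(1-v)^{p-2}(1+v)^{q-p}\,dv.\tag{3}$$

The substitution $z=(1-v)/(1+v)$ shows that the two integrals agree. As $q$ increases from $p$ to $\infty$, $\Lambda_p(q)$ increases strictly from 2 to $\infty$. For the squared error, $\Lambda_2(q)=(2^q-2)/(q-1)$.

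The following picture motivates (3). The base learner repeatedly misclassifies a shrinking group of examples, whose residuals therefore equal $s_t$. An example released from the group takes as long to return to zero as it took to move out. Meanwhile it is correctly classified, and its weight pays for further mistakes on the group. If the size of the group is proportional to $s_t^{-q}$, then the group carries a fraction $1/\Lambda_p(q)$ of the weight. Our upper bounds show that no other strategy gives a worse exponent.

### 3.1. Regression with squared error

SquareLev.C with shrinkage $\nu\in(0,1]$ is PowerLev(2) with the steps

$$\alpha_t=\nu g_t,\qquad g_t=\langle r_tf_t\rangle=M_1(t)-2w_t\ge\epsilon M_1(t).$$

The original algorithm has $\nu=1$. Define $q_\nu>2$ by

$$\Lambda_2(q_\nu)=\nu+\frac{2-\nu}{2\delta}.\tag{4}$$

Theorems 4.2 and 4.5 show that in the worst case, up to constant factors,

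$$M_2(T)\asymp T^{2/q_\nu-1}e^{-\Theta(T/m)},\qquad H(T)\asymp T^{1/q_\nu}e^{-\Theta(T/m)}.$$

So exponential convergence need not begin until order $m$ iterations have passed, and by then the largest residual can have order $m^{1/q_\nu}$.

### 3.2. Other step sizes and potentials

Define $q^*>p$ by

$$\Lambda_p(q^*)=1/\delta.\tag{5}$$

Theorems 4.6 and 4.8 show that the best guarantee on $M_p(T)$ that any step size rule can give, uniformly over all samples, is

$$\Theta\bigl(T^{-(p-1)(1-p/q^*)}\bigr).$$

Table 1 compares the exponents for $p=2$.

*Table 1.* Exponents $\beta$ in the squared error bound $T^{-\beta}$.

| Base error $\delta$ | General bound (2), $\nu=1$ | SquareLev.C (exact) | Best step sizes (exact) |
|---|---|---|---|
| $\to1/2$ | $\sim0.5\,\epsilon$ | $\sim0.647\,\epsilon$ | $\sim1.294\,\epsilon$ |
| $0.45$ | 0.048 | 0.065 | 0.119 |
| $1/3$ | 0.143 | 0.219 | $1/3$ |
| $1/4$ | 0.200 | $1/3$ | 0.454 |
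| $0.1$ | 0.286 | 0.559 | 0.641 |
| $\to0$ | $\to1/3$ | $\to1$ | $\to1$ |

A single base learner gives the lower bound for every $p$ and every step size rule. It has no memory, and it simply treats the heaviest examples as outliers.

**GiveUp.** Sort the examples by decreasing weight, breaking ties by increasing index. Misclassify the longest initial segment of total weight at most $\delta$, and classify the rest correctly.

**Corollary 3.1.** *Let $\epsilon\le1/2$, and run PowerLev(2) with GiveUp on any $m$ examples with labels $\pm1$. Whatever the step sizes, $M_2(T)\ge m^{-2\epsilon}/128$ for all $T\le m/16$.*

With $m=\lfloor2^{1/(2\epsilon)}\rfloor$, the error remains at least $1/256$ for $2^{\Omega(1/\epsilon)}$ iterations as $\epsilon\to0$. On the same sample and with the same base learner, ExpIterLev gets below this error in $O(\epsilon^{-3})$ iterations.

For uniform approximation, Theorem 4.9 shows that PowerLev($p$) with the best steps needs $\Theta(m^{1/(p-1)}\ln(m/\eta))$ iterations. It also shows that, against GiveUp, the largest residual must rise to order $m^{1/q^*}$ before it can fall below its initial value.

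## 4. Proofs of main results

We first bound the change in a suitable potential over one iteration. We then sum this bound for each algorithm and construct matching runs. The positive constants $c,C,m_0$, and those implicit in $O(\cdot)$, depend only on $p,\delta,\nu$ and may change from line to line.

Given $q>p$, put $\kappa=q-p$ and define

$$W(s,x)=\int_0^{|x|}(s+u)^\kappa(|x|-u)^{p-1}\,du,\qquad\Phi_t=\langle W(s_t,r_t)\rangle .$$

This is the weight that a residual $x$ would accumulate by returning directly to zero, with weight at coefficient sum $s$ counted $s^\kappa$ times. Clearly

$$\Phi_0\le2^\kappa\qquad\text{and}\qquad s_t^\kappa M_p(t)\le p\,\Phi_t.\tag{6}$$

**Lemma 4.1.** *Suppose that $\alpha=\alpha_t\le1$, and write $s=s_t$. Then, with $C$ depending only on $p$ and $q$,*

$$\frac{\Phi_{t+1}-\Phi_t}{s^\kappa}\le\alpha\bigl(\Lambda_p(q)w_t-M_{p-1}(t)\bigr)+\frac{p-1}2\alpha^2\Bigl\langle(|r_t|+\alpha)^{p-2}\Bigl(1+C\frac{|r_t|+\alpha}s\Bigr)\Bigr\rangle .$$

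**Proof:** Let $0\le x\le s$. Differentiation and (3) give

$$W_x=(p-1)x^{p-1}\int_0^1(s+xv)^\kappa(1-v)^{p-2}\,dv\le\tfrac12\Lambda_p(q)s^\kappa x^{p-1}.$$

Integration by parts gives $W_s=W_x-s^\kappa x^{p-1}$. Hence

$$W_s-W_x=-s^\kappa x^{p-1},\qquad W_s+W_x\le(\Lambda_p(q)-1)s^\kappa x^{p-1}.\tag{7}$$

Next write $W=s^\kappa|x|^p\omega(|x|/s)$, where $\omega(z)=\int_0^1(1+zv)^\kappa(1-v)^{p-1}dv$ is smooth and $\omega(0)=1/p$. This shows that $W$ is twice continuously differentiable and that, for $|x|\le s$,

$$(\partial_s\pm\partial_x)^2W\le(p-1)s^\kappa|x|^{p-2}(1+C|x|/s).\tag{8}$$

An example with $|r_{t,i}|=x$ has new potential $W(s+\alpha,x\pm\alpha)$, with the plus sign exactly when it is misclassified. For $0\le u\le\alpha$ we have $|x\pm u|\le\min(s+u,x+\alpha)$ and $(s+u)^\kappa\le s^\kappa(1+C\alpha/s)$. Apply Taylor's theorem along this segment, using (7) and (8), and average over the sample. □

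We call the set of iterations with $2^j\le s_t<2^{j+1}$ *stage $j$*, and write $t_j$ for its first iteration.

### 4.1. Performance of SquareLev.C

In this subsection $p=2$, $q=q_\nu$ and $\kappa=q-2$, except that Lemma 4.3 holds for all $p\ge2$.

**Theorem 4.2.** *Every run of SquareLev.C satisfying (1) has, for all $T\ge1$,*

$$M_2(T)\le CT^{2/q-1}e^{-cT/m},\qquad H(T)\le CT^{1/q}e^{-cT/m},\qquad s_T\le CT^{1/q}.$$

**Proof:** Expanding the square gives

$$M_2(t)-M_2(t+1)=\nu(2-\nu)g_t^2\ge\alpha_t^2\ge cM_1(t)^2.\tag{9}$$

In particular $\alpha_t\le M_1(t)\le1$. By (4) and (1),

$$\Lambda_2(q)w_t-M_1(t)+\frac{\alpha_t}2=\Bigl(1-\frac\nu2\Bigr)\Bigl(\frac{w_t}\delta-M_1(t)\Bigr)\le0 .$$

Lemma 4.1 therefore gives $\Phi_{t+1}-\Phi_t\le Cs_t^{\kappa-1}\alpha_t^2$. By (9) and (6), the increase in $\Phi$ over any initial part of stage $j$ is at most $C2^{j(\kappa-1)}M_2(t_j)\le C2^{-j}\Phi_{t_j}$. Since $\prod_j(1+C2^{-j})$ is finite, $\Phi_t$ is bounded, and so

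$$s_t^\kappa M_2(t)\le C\quad\text{for all }t.\tag{10}$$

It follows that $M_1\ge M_2/s_t\ge cM_2^{1+1/\kappa}$. Then (9) gives $M_2(t+1)\le M_2(t)(1-cM_2(t)^{q/\kappa})$. Thus $M_2^{-q/\kappa}$ increases by at least a constant each iteration, and $M_2(t)\le Ct^{-\kappa/q}=Ct^{2/q-1}$.

Since $M_2\le mM_1^2$, (9) also gives $M_2(t+1)\le(1-c/m)M_2(t)$. Using the previous bound at $t=\lceil T/2\rceil$ and this one afterwards proves the first claim.

For the third claim we may assume $s_T\ge4$. The first $t$ with $s_t\ge s_T/2$ has $s_t\le3s_T/4$. By Cauchy–Schwarz, (9) and (10),

$$(s_T/4)^2\le T\sum_{u=t}^{T-1}\alpha_u^2\le TM_2(t)\le CTs_T^{-\kappa},$$

so $s_T\le CT^{1/q}$.

The second claim follows from $H(T)\le s_T$ when $T\le m$, and from $H(T)^2\le mM_2(T)\le TM_2(T)$ when $T>m$. □

Our lower bounds first create a large residual and then preserve it. The next lemma does the preserving.

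**Lemma 4.3.** *Let $\tau=(\delta m)^{-1/(p-1)}\le1/4$. If PowerLev($p$) is run with GiveUp from iteration $t$ onward, then for any step sizes and all $T\ge t$,*

$$H(T)\ge\tfrac12(1-2\tau)^{T-t}H(t)\ge\tfrac12e^{-4\tau T}H(t).$$

**Proof:** Let $V=H+M_1$, so that $H\le V\le2H$. Consider one iteration with step $\alpha$, and mark the new values with primes.

If the largest weight is at most $\delta$, then GiveUp errs on a largest residual. Thus $H'=H+\alpha$ and $M_1'\ge M_1-\alpha$, so $V'\ge V$.

Otherwise $H^{p-1}>\delta mM_{p-1}\ge\delta mM_1^{p-1}$, so $M_1\le\tau H$. We always have $H'\ge H-\alpha$ and $M_1'\ge\alpha-M_1$. Hence $V'\ge V-2M_1\ge(1-2\tau)V$. Iterating proves the lemma. □

**Lemma 4.4.** *There are constants $c_1,c_2>0$ such that for every $m\ge m_0$ there are a sample of size $m$ and base functions for SquareLev.C with the following property. Whenever $s_t\le c_1m^{1/q}$, the function $f_t$ satisfies (1) and errs on at least $c_2ms_t^{-q}$ examples whose residuals have magnitude $s_t$.*

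**Proof:** See the Appendix. □

**Theorem 4.5.** *For every $m\ge m_0$ there is a run of SquareLev.C on $m$ examples that satisfies (1) and has, for all $T\ge1$,*

$$M_2(T)\ge cT^{2/q-1}e^{-CT/m},\qquad H(T)\ge cT^{1/q}e^{-CT/m}.$$

**Proof:** Follow Lemma 4.4 until the first iteration $t^*$ with $s_{t^*}>c_1m^{1/q}$, and use GiveUp from then on.

If $T<t^*$, then $H(T)=s_T$ and $M_2(T)\ge c_2s_T^{-\kappa}$. Combining this inequality with the bound on $s_T$ in Theorem 4.2 gives $M_2(T)\ge cT^{-\kappa/q}$. Combining it with the bound on $M_2(T)$ there gives $s_T\ge cT^{1/q}$.

If $T\ge t^*$, then $c_1m^{1/q}<s_T\le CT^{1/q}$, so $T\ge cm$. Since $H(t^*)=s_{t^*}$, Lemma 4.3 gives $H(T)\ge cm^{1/q}e^{-CT/m}$. Now $m\ge Te^{-T/m}$, which proves the claim for $H$. Finally $M_2(T)\ge H(T)^2/m\ge cH(T)^2/T$. □

### 4.2. Performance of PowerLev

In this subsection $p\ge2$, $q=q^*$ and $\kappa=q-p$. Put $\mu_t=M_{p-1}(t)^{1/(p-1)}$. The inequalities of Jensen and Minkowski give $\langle(|r_t|+\alpha)^{p-2}\rangle\le(\mu_t+\alpha)^{p-2}$. Taylor's theorem and (1) then give

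$$M_p(t+1)\le M_p(t)-p\epsilon\alpha_t\mu_t^{p-1}+\frac{p(p-1)}2\alpha_t^2(\mu_t+\alpha_t)^{p-2}.\tag{11}$$

**Theorem 4.6.** *Run PowerLev($p$) for $T\ge1$ iterations with the constant step $\alpha=T^{(p-1)/q-1}$. If (1) holds, then*

$$M_p(T)\le CT^{-(p-1)(1-p/q)}\qquad\text{and}\qquad\max_{t\le T}H(t)\le Cm^{1/q}.$$

**Proof:** Let $S=\alpha T$. Then $\alpha\le1\le S\le s_T\le2S$ and $\alpha^{p-1}=S^{-\kappa-1}$. By (5), the first term in Lemma 4.1 is not positive, so

$$\Phi_{t+1}-\Phi_t\le Cs_t^\kappa\alpha^2(\mu_t+\alpha)^{p-2}.$$

For any $\theta\in(0,1]$, considering the cases $\alpha\le\theta\mu_t$ and $\alpha>\theta\mu_t$ shows that

$$\alpha^2(\mu_t+\alpha)^{p-2}\le2^{p-2}\bigl(\theta\alpha\mu_t^{p-1}+\theta^{2-p}\alpha^p\bigr).\tag{12}$$

Substituting (12) into (11), with $\theta$ a small constant, gives

$$c\,\alpha\mu_t^{p-1}\le M_p(t)-M_p(t+1)+C\alpha^p.\tag{13}$$

Stage $j$ has at most $2^{j+1}/\alpha$ iterations. In it we apply (12) with $\theta_j=(2^j/(2S))^{1/(p-1)}\le1$, and sum (13). The increase in $\Phi$ over any initial part of the stage is then at most

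$$C2^{j\kappa}\bigl(\theta_jM_p(t_j)+\theta_j^{2-p}2^j\alpha^{p-1}\bigr)\le C\theta_j(\Phi_{t_j}+1).$$

Here we used (6) and $2^{j(\kappa+1)}\alpha^{p-1}=(2^j/S)^{\kappa+1}\le C\theta_j^{p-1}$.

So $\Phi+1$ grows by a factor of at most $1+C\theta_j$ in stage $j$. The $\theta_j$ increase geometrically and are at most 1, so their sum is bounded. Hence $\Phi_t\le C$ for all $t\le T$. By (6), $M_p(T)\le CS^{-\kappa}$ and $H(t)^q\le s_t^\kappa\,mM_p(t)\le Cm$, as claimed. □

For the lower bound define

$$h_i=\frac12\Bigl(\frac m{i+1}\Bigr)^{1/q},\qquad N(s)=|\{i\le m:h_i\ge s\}|,\qquad Z(s)=m(2s)^{-q}.$$

For $s\ge1/2$ we have $N(s)=\max(0,\lfloor Z(s)\rfloor-1)\ge Z(s)-2$.

**Lemma 4.7.** *Run PowerLev($p$) with GiveUp on labels $\pm1$, using any step sizes. At every iteration $t$, each example $i\le N(s_t)$ has $|r_{t,i}|=s_t$ and is misclassified.*

**Proof:** We prove this together with the invariant

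$$|r_{t,i}|\ge\min(s_t,\,2h_i-s_t)\quad\text{for all }i,\tag{14}$$

which holds at $t=0$. Assume (14) at iteration $t$, and let $s=s_t$. The examples $i\le N(s)$ have the largest possible magnitude $s$, so they come first in GiveUp's order.

For $0<x\le s$, (14) shows that at least $N((s+x)/2)\ge m(s+x)^{-q}-2$ residuals have magnitude at least $x$. By (3) and (5),

$$\sum_i|r_{t,i}|^{p-1}\ge\int_0^s(p-1)x^{p-2}\bigl(m(s+x)^{-q}-2\bigr)dx=s^{p-1}\Bigl(\frac{Z(s)}\delta-2\Bigr).$$

If $N(s)\ge1$, then $N(s)\le Z(s)-1\le Z(s)-2\delta$. So the first $N(s)$ examples have total weight at most $\delta$. GiveUp errs on them, and their magnitudes become $s_{t+1}$.

Every other example has $|r_{t+1,i}|\ge|r_{t,i}|-\alpha_t\ge2h_i-s_{t+1}$. This proves (14) at $t+1$. □

**Theorem 4.8.** *Run PowerLev($p$) with GiveUp on $m$ examples with labels $\pm1$. For any step sizes and all $T\le\frac14(\delta m)^{1/(p-1)}$,*

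$$M_p(T)\ge\tfrac12\,8^{-p}\,m^{-(1-p/q)}.$$

*In particular, for $T\ge1$ and $m=\lceil(4T)^{p-1}/\delta\rceil$ we have $M_p(T)\ge cT^{-(p-1)(1-p/q)}$.*

**Proof:** We may assume $T\ge1$. If $s_T\le h_1$, then $N(s_T)\ge1$, and so $N(s_T)\ge Z(s_T)/3$. Since $q>p$, Lemma 4.7 gives

$$M_p(T)\ge\tfrac13s_T^p(2s_T)^{-q}\ge\tfrac13h_1^p(2h_1)^{-q}=\frac{2h_1^p}{3m}.$$

Otherwise let $t\le T$ be the first iteration with $s_t>h_1$. Then $H(t)=s_t$, either because $t=0$ or by Lemma 4.7 at iteration $t-1$. Since $\tau T\le1/4$, Lemma 4.3 gives $H(T)\ge h_1/4$.

In both cases $M_p(T)\ge4^{-p}h_1^p/m$. Substituting the value of $h_1$ finishes the proof. □

To obtain Corollary 3.1, take $p=2$. By (3), (5) and Jensen's inequality,

$$\frac1{1-\epsilon}=\int_0^1(1+v)^\kappa dv\ge e^{\kappa(2\ln2-1)}.$$

For $\epsilon\le1/2$ this gives $\kappa\le4\epsilon$, so $1-2/q\le2\epsilon$. Also $\delta\ge1/4$, and Theorem 4.8 applies.

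**Theorem 4.9.** *Let $m\ge m_0$ and $0<\eta<1$.*

*(a) Suppose that PowerLev($p$), run with GiveUp on labels $\pm1$, reaches $H(T)\le\eta$. Then $H(t)>\frac12(m/2)^{1/q}$ for some $t<T$, and $T\ge cm^{1/(p-1)}\ln(m/\eta)$.*

*(b) For every sample and all base functions satisfying (1), one step size rule reaches $H\le\eta$ while keeping $H\le Cm^{1/q}$. Another reaches $H\le\eta$ within $Cm^{1/(p-1)}\ln(m/\eta)$ iterations.*

**Proof:** (a) If $s_T\le h_1$, Lemma 4.7 would give $H(T)=s_T\ge1$. So, as in the previous proof, some $t<T$ has $H(t)=s_t>h_1$. Lemma 4.3 then gives $T\ge\ln(h_1/(2\eta))/(4\tau)$, which is the stated bound for large $m$.

(b) For the first rule, use Theorem 4.6 with $T$ large enough to guarantee $mM_p(T)\le\eta^p$.

For the second, take $\alpha_t=2^{2-p}\epsilon\mu_t/(p-1)\le\mu_t$. Then (11) gives $M_p(t+1)\le M_p(t)-c\mu_t^p$. Moreover,

$$M_p(t)\le H(t)\mu_t^{p-1}\le m^{1/(p-1)}\mu_t^p.$$

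So $M_p$ contracts by a factor of $1-cm^{-1/(p-1)}$ each iteration, and $H^p\le mM_p$ completes the proof. □

## 5. Conclusions

The different notions of edge used for SquareLev.C and ExpLev reflect a real difference between the algorithms. With an ordinary weak classifier, descent on the squared error has a polynomial worst-case rate whose exponent vanishes linearly with the edge. For small edges, the best step sizes only double that exponent. Higher powers improve uniform approximation, but every fixed power needs a number of iterations polynomial in $m$, where the exponential potential needs a logarithmic number.

Duffy and Helmbold observed that SquareLev.C controls the maximum residual less well as the sample grows. Our worst-case bounds agree with this observation, but we do not claim that they explain it. Our base learners merely meet guarantee (1), while theirs minimizes the error over decision stumps. We also leave open the exact exponent of line search when $p\ne2$, or when the base functions take values throughout $[-1,1]$.

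## Appendix A: Proof of Lemma 4.4

The construction follows the picture in Section 3, with one addition. Most of the examples oscillate around zero, and their weight pays for some of the mistakes. This accounts for the difference between (4) and (5).

Let $q=q_\nu$ and $\Lambda=\Lambda_2$. We will choose $\lambda>0$ small and $K\ge1$ large, and we put $\zeta=\lambda+1/K$. Implicit constants do not depend on $\lambda$, $K$ or $m$. Define

$$n(s)=\lambda(s^{-q}+s^{-q-1})-K/m,\qquad s^*=\bigl(\lambda m/(2K)\bigr)^{1/q},$$

and take $m$ large enough that $s^*\ge2$. On $[1/2,s^*]$ we have $n(s)\ge\lambda s^{-q}/2\ge K/m$. For $s\in[1,s^*]$ let

$$\bar w(s)=sn(s),\qquad J(s)=2\int_{s/2}^sn(u)\,du-\bar w(s),$$

$$G(s)=\frac{2\,(J(s)-\bar w(s))}{2-\nu},\qquad E(s)=\lambda s^{-q}+\frac{Ks}m.$$

Direct integration gives

$$G(s)=\frac2{2-\nu}\Bigl(\lambda(\Lambda(q)-2)s^{1-q}+\lambda(\Lambda(q+1)-2)s^{-q}+\frac{Ks}m\Bigr).$$

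By (4), $2(\Lambda(q)-2)/(2-\nu)=\epsilon/\delta$. Since $\Lambda(q+1)>\Lambda(q)$, there is a constant $a>0$, depending only on $\delta$ and $\nu$, such that

$$G(s)\ge(\epsilon/\delta)\,\bar w(s)+aE(s).\tag{15}$$

On $[1,s^*]$ we also have $G=O(\lambda)$, and the derivatives of $G$, $\bar w$ and $E$ are $O(E)$. Fix $\xi=\nu a/10$, so that $\xi E\le\nu G/10$.

**The sample and the base functions.** Call example $i$ *active* if $i\le mn(1/2)$, and *passive* otherwise. The active examples are an $O(\lambda)$ fraction of the sample. For active $i$, define $h_i\ge1/2$ by $n(h_i)=i/m$, and set $y_i=\min(1,2h_i-1)$. Give every passive example the label $\nu G(1)/2$.

The function $f_t$ errs exactly on the active examples with $h_i\ge s_t$. While $s_t\le s^*$ there are $\lfloor mn(s_t)\rfloor\ge\lambda ms_t^{-q}/4$ of these. They have label 1 and have always been misclassified, so their residuals equal $s_t$. Counting examples gives

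$$\bar w(s_t)-\frac{s_t}m\le w_t\le\bar w(s_t),\qquad\frac1m\sum_{h_i<s_t}(2h_i-s_t)_+=J(s_t)+O\Bigl(\frac{s_t}m\Bigr).\tag{16}$$

Note that $s_t/m\le\zeta E(s_t)$.

We prove by induction that, whenever $s_t\le s^*$,

$$|g_t-G(s_t)|\le\xi E(s_t).\tag{17}$$

Together with (15) and (16), this gives $\delta g_t\ge\epsilon w_t$. Since $g_t=M_1(t)-2w_t$, that is exactly (1). So (17) proves the lemma, with $c_1=(\lambda/(2K))^{1/q}$ and $c_2=\lambda/4$.

**The base case.** By (16),

$$g_0=J(1)-\bar w(1)+\nu G(1)/2+O(\zeta E(1))=G(1)+O(\zeta E(1)).$$

This gives (17) when $\zeta$ is small.

**The inductive step.** Assume (17) up to iteration $t$, and suppose $s_{t+1}\le s^*$. Abbreviate $E=E(s_t)$ and $G=G(s_t)$. All steps so far are positive and $O(\lambda)$. For small $\lambda$, (17) and the derivative bounds give $\alpha_{u-1}\le2\alpha_u$ for $1\le u\le t$. If $t\ge1$, they also give $|\alpha_{t-1}-\alpha_t|=O(E)$.

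We have $\langle r_{t+1}f_t\rangle=(1-\nu)g_t$. Applying $|z|=2z_+-z$ to $z=r_{t+1}f_t$ yields

$$g_{t+1}=2I-2w_{t+1}-(1-\nu)g_t,\qquad I=\frac1m\sum_{i:\,f_t\text{ correct}}(|r_{t,i}|-\alpha_t)_+.\tag{18}$$

We estimate the two contributions to $I$ separately.

*Active examples.* Suppose $h_i<s_t$, and let $u$ be the first iteration at which example $i$ was classified correctly. Set $\hat h_i=h_i$ if $u=0$, and $\hat h_i=s_u$ otherwise. Then $0\le\hat h_i-h_i=O(\lambda)$.

For $u\le v\le t$ we have $|r_{v,i}|=2\hat h_i-s_v$ as long as this expression is nonnegative. At the first $v$ where it is negative, $|r_{v,i}|\le\alpha_{v-1}$. This last inequality then persists, because $\alpha_{v-1}\le2\alpha_v$. Consequently $|r_{t,i}|\ge(2h_i-s_t)_+$, and

$$(|r_{t,i}|-\alpha_t)_+=(2\hat h_i-s_{t+1})_++O(E).$$

The $O(E)$ errors contribute $O(\lambda E)$ to $I$, since only an $O(\lambda)$ fraction of the examples is active.

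Replacing $(2\hat h_i-s_{t+1})_+$ by $(2h_i-s_t)_+$ changes a term by $O(\lambda)$, and only when $h_i\ge s_t/3$. Such examples form an $O(\lambda s_t^{-q})=O(E)$ fraction of the sample. By (16), the active examples therefore contribute $J(s_t)+O(\zeta E)$ to $I$.

*Passive examples.* Their residuals share a common magnitude $b$. By (16) and the lower bound on the active residuals,

$$g_t\ge(1-O(\lambda))\,b+J(s_t)-\bar w(s_t)-O(\zeta E).$$

Since $J(s_t)-\bar w(s_t)=(1-\nu/2)G$, (17) gives $b\le(0.6+O(\zeta))\nu G$. It also gives $\alpha_t\ge0.9\,\nu G$. So for small $\zeta$ the passive examples contribute nothing to $I$.

Finally, $w_{t+1}=\bar w(s_t)+O(\zeta E)$ and $G(s_{t+1})=G+O(\zeta E)$. Substituting these estimates into (18) gives

$$g_{t+1}-G(s_{t+1})=-(1-\nu)(g_t-G)+O(\zeta E).$$

The right side has magnitude at most $((1-\nu)\xi+O(\zeta))E$, while $E(s_{t+1})\ge(1-O(\lambda))E$. Hence (17) holds at $t+1$ once $\zeta$ is small enough in terms of $\delta$ and $\nu$. □
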